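\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ig}{I_{\mathrm{geo}}}
\newcommand{\wl}{w^{\mathrm{lin}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{rmrk}[thrm]{Remark}
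\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\title[The law of minutiae at the onset of ridge formation]
{The law of minutiae at the onset of ridge formation in an anisotropic particle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a particle model of K\"ucken--Champod type for fingerprints on the torus, controlled by a smooth orientation field and a smooth ridge frequency. The $N$ particles start from independent uniform positions, so that the mean-field limit is stationary and independent of the control. We assume a nondegenerate instability, normalise the force so that its growth rate is constant in space, and let the interaction range tend to zero slowly with $N$, for instance like $1/\log N$. In this setting we describe all trajectories through the nonlinear formation of the ridges, until a time $o(\log\log N)$ after onset, by one complex Gaussian field. Its zeros are the dislocations of the ridge pattern, that is, the minutiae. Their local limit law interpolates between the zeros of a stationary Gaussian field and those of the Gaussian entire function. They obey a law of large numbers with intensity $\Ig\coth(\Ig/I_0)$, where $|\Ig|$ is the intensity enforced by the geometry of the control and $I_0$ is the intensity for a constant control.
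\end{abstract}

\maketitle

\section{Introduction}

Fingerprints are compared by means of their minutiae, the points at which a ridge ends or splits. Identical twins have similar ridge flows but different minutiae. A model of fingerprint formation should therefore explain both how the ridges come to follow a given field of directions and which random point pattern is produced along the way.

In the model of K\"ucken and Champod \cite{KC}, cells start at random positions and move under repulsive and attractive forces, where the attraction depends on an underlying direction field. Its mathematical analysis \cite{BDKMS,CDKS1,CDKS2,DGHKS} has concentrated on steady states and their stability, mainly for constant or locally constant fields, where the ridges are straight lines. For curved fields, the emergence of ridges and minutiae is, to our knowledge, known from simulations only.

Burger, Kreusser and Totzeck \cite{BKT} regard the angle $\theta(x)$ of the field and a scaling $\eta(x)$ of the force as a spatially inhomogeneous control. Their aims are to identify this control from a pattern and, eventually, to generate fingerprints with prescribed features. Their theory rests on the mean-field limit on a fixed time interval. However, for the uniformly distributed initial positions of their experiments, the mean-field density is constant for every control. The pattern is created by sampling noise, which needs a time of order $\log N$ to become visible. Both aims thus require a description of the particle system beyond its mean-field limit.

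On the statistical side, Wieditz, Pokern, Schuhmacher and Huckemann \cite{WPSH} observe that ridges with unit tangent $s$ and frequency $\Phi$ enforce \emph{necessary} minutiae with intensity $|\Div(\Phi s)|$. They find additional \emph{random} minutiae in data, and they model the two kinds by a Strauss process and a Poisson process. We are not aware of any derivation of a law for minutiae from a model of ridge formation.

In this paper we give such a derivation. We consider an arbitrary smooth control and an interaction range $\eps=\eps_N\to0$, the central case being $\eps\asymp1/\log N$. Theorem~\ref{thm:pattern} shows that all trajectories are given, up to a vanishing fraction of the ridge spacing, by a deterministic nonlinear function of one explicit complex Gaussian field. The ridges have the direction and the spacing prescribed by the control, and the minutiae are the zeros of the field. Theorem~\ref{thm:minutiae} identifies their local limit law and shows that their intensity is
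\begin{equation}\label{eq:intro}
\Ig\coth\frac{\Ig}{I_0}=|\Ig|+\frac{2|\Ig|}{e^{2|\Ig|/I_0}-1},\qquad \Ig=-\Div(\Phi s),
\end{equation}
with an explicit $I_0\asymp(\eps^2\log N)^{-1}$. The first term is exactly the necessary intensity of \cite{WPSH}. The second term counts the random minutiae, which are suppressed exponentially where the field diverges. If $\eps\log N\to\infty$ slowly, then wherever $\Ig\neq0$ the minutiae converge to the zeros of the Gaussian entire function $\sum_j g_jy^j/\sqrt{j!}$, see \cite{HKPV}. In this regime every smooth signed density of minutiae with mean zero is produced by some control. If $\eps\log N$ is bounded and the admissible values of $\eta$ differ by a factor less than two, one snapshot determines the control.

These results have the following scope. The force has to satisfy a spectral condition, which we verify for the coefficients used in \cite{BKT}. For nonconstant $\eta$ we multiply the force of \cite{BKT} by a scalar mobility that equalises the growth rate. The orientation field has no cores or deltas, and $N$ is larger than any power of the number of ridges. We follow the system until a time $o(\log\log N)$ after onset. This includes the fully nonlinear stage, but not the limit $t\to\infty$ for fixed $N$.

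Several ideas come from earlier work. That an unstable state is left through a Gaussian field, which then saturates pointwise, was proved for spinodal decomposition in \cite{DOPT} and for the Allen--Cahn equation in \cite{HLR}. Unstable equilibria of deterministic mean-field systems on logarithmic time scales are studied in \cite{HN,BPA}, and our bootstrap argument is of the type introduced in \cite{GS,Gr}. These works concern homogeneous media. The description of defects as zeros of Gaussian fields is classical in physics \cite{Ha}, and minutiae are treated as phase singularities in \cite{LF}. Our limit fields are, in the twisted case, Gaussian Weyl--Heisenberg functions, whose zero intensities are computed in \cite{HKR}. The main new step is the analysis of the adjoint equation on the time scale $1/\eps$. There the curl of the preferred wave vector acts as a magnetic field, as in de Gennes' analogy between smectics and superconductors \cite{dG}, and the adjoint state becomes a Mehler kernel.

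Section~\ref{sec:model} introduces the model and its Lagrangian form. The linearised dynamics is solved in Section~\ref{sec:linear} and the nonlinear dynamics in Section~\ref{sec:nonlinear}. We derive the law of the minutiae in Section~\ref{sec:minutiae}, return to the control problem in Section~\ref{sec:control}, and list open questions in Section~\ref{sec:conclusion}.

\section{Description of the problem}\label{sec:model}

We first specify the forces and the asymptotic regime. Then we rewrite the particle system as an ordinary differential equation near an unstable equilibrium. For $d,d',k\in\R^2$ we write $d^\perp=(-d_2,d_1)$, $d\wedge d'=d^\perp\cdot d'$, $k^\dagger=k/|k|^2$ and $\jb d=1+|d|$.

\subsection{Interaction forces}
For $\chi\in[0,1)$ and coefficients $f_R,f_A$ of repulsion and attraction, let
\[
F_0(d)=f_R(|d|)\,d+f_A(|d|)\begin{pmatrix}1&0\\0&\chi\end{pmatrix}d,\qquad
\sigma_0(k)=-\int_{\R^2}\Div F_0(\zeta)\,e^{ik\cdot\zeta}\dd\zeta .
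\]
The real and even function $\sigma_0$ is the growth rate of the perturbation $e^{ik\cdot x}$ of the constant density.

\begin{ass}\label{ass:force}
The functions $f_R,f_A\in C^\infty([0,\infty))$ and all their derivatives decay exponentially. The maximum $\Lambda$ of $\sigma_0$ is positive and is attained only at two points $\pm k_0e_1$, where $k_0>0$ and $e_1=(1,0)$. The matrix $D_0=-\frac12\nabla^2\sigma_0(k_0e_1)$ is positive definite.
\end{ass}

\begin{lmm}\label{lem:KC}
The coefficients $f_R(r)=(270r^2+0.1)e^{-100r}$ and $f_A(r)=-35re^{-95r}$ of \cite{BDKMS,BKT} satisfy Assumption~\ref{ass:force} for every $\chi\in[0,1)$.
\end{lmm}

\begin{proof}
We have $\sigma_0=\sigma_R+|k|^{-2}(k_1^2+\chi k_2^2)\sigma_A$, where $\sigma_R=k\cdot\nabla\hat f_R$ and $\sigma_A=k\cdot\nabla\hat f_A$. The planar Fourier transform of $e^{-ar}$ is $2\pi a(a^2+|k|^2)^{-3/2}$, and we differentiate it in $a$. With $p=|k|^2/95^2$, $\tilde p=0.9025p$ and $c_0=105\cdot10^5/95^3=12.24\ldots$ we find, in units of $2\pi\cdot10^{-5}$,
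\[
\sigma_A=\frac{c_0\,p(4-p)}{(1+p)^{7/2}},\qquad
\sigma_R=-\frac{\tilde p\,(3\tilde p^2-6.15\tilde p+19.2)}{(1+\tilde p)^{9/2}}\le0 .
\]
The function $\Sigma(p)=\sigma_R+\sigma_A$ satisfies $\Sigma(0)=0$, $\Sigma(0.4)>3.8$, and $\Sigma\le\sigma_A|_{p=1}<3.3$ on $[1,\infty)$. Moreover,
\[
(1+p)^{9/2}\Sigma'(p)=c_0(4-12p+1.5p^2)-0.9025\,g(p)P(\tilde p)
\]
with $g=(1+p)^{9/2}(1+\tilde p)^{-11/2}$ and $P=19.2-79.5\tilde p+24.375\tilde p^2-4.5\tilde p^3$. For $p\in[0,1]$ we have $0<g\le1$, $|g'|\le\frac12$, $|P|\le37$ and $|P'|\le80$. Hence the derivative of the right-hand side is at most $-110+82<0$. Thus $\Sigma$ has a unique global maximum, which is nondegenerate, and $\sigma_A>0$ there. The claim follows because $\sigma_0=\Sigma-(1-\chi)k_2^2|k|^{-2}\sigma_A$ is a convex combination of $\Sigma$ and $\sigma_R\le0$.
\end{proof}

Let $\Omega=\R^2/\Z^2$. We fix a control $u=(\theta,\eta)\in C^\infty(\Omega;\R\times(0,\infty))$, denote the rotation by the angle $\theta$ by $R_\theta$, and set
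\[
F(d,x)=\eta(x)R_{\theta(x)}F_0\big(\eta(x)R_{\theta(x)}^Td\big).
\]
This force is odd in $d$, the functions $\partial_x^\alpha F$ are of class $C^{1,1}$, and
\begin{equation}\label{eq:Fbound}
|\partial_x^\alpha\partial_d^\beta F(d,x)|\le C_\alpha e^{-c_\alpha|d|}\qquad\text{for }|\beta|\le2,\ d\neq0 .
\end{equation}
The growth rate at $x$ is $\sigma(x,k)=\sigma_0(R_{\theta(x)}^Tk/\eta(x))$. It takes its maximum $\Lambda$ at $\pm k_*(x)$, with Hessian $-2D(x)$, where
\[
k_*=k_0\eta\,(\cos\theta,\sin\theta),\qquad D=\eta^{-2}R_\theta D_0R_\theta^T .
\]
We shall also need
\[
J=(\partial_jk_{*,i})_{ij},\qquad B=\partial_1k_{*,2}-\partial_2k_{*,1},\qquad \omega=B\sqrt{\det D}.
\]
If $J^s$ denotes the symmetric part of $J$, then $Jd=J^sd+\frac12Bd^\perp$.

\subsection{State model}
Let $X_1,\dots,X_N$ be independent and uniformly distributed on $\Omega$. We consider
\begin{equation}\label{eq:particles}
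\frac{\dd x_j}{\dd t}=\frac1{N\eps}\sum_{i=1}^N\sum_{m\in\Z^2}F\Big(\frac{x_j-x_i+m}{\eps},x_j\Big),\qquad x_j(0)=X_j ,
\end{equation}
and we lift the trajectories to $\R^2$ when convenient.

\begin{rmrk}
The force $\eps^{-1}F(d/\eps,x)$ is the force of \cite{BKT} with the control $(\theta,\eta/\eps)$, multiplied by $\eta(x)/\eps$. For constant $\eta$ and arbitrary $\theta$, this factor only changes the unit of time. In general it makes the maximal growth rate independent of $x$. We periodise the force by summation instead of truncation. Since $F$ is odd, the constant density solves the mean-field equation for every control.
\end{rmrk}

\begin{ass}\label{ass:regime}
As $N\to\infty$, the range $\eps=\eps_N$ satisfies
\[
\log(1/\eps)=(\log N)^{o(1)}\qquad\text{and}\qquad\eps\log N=o(\log\log N).
\]
\end{ass}

Thus $\eps\log N$ may have any limit in $[0,\infty]$. Both assumptions are in force from now on, and $N$ is large. We set
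\[
n=N\eps^2,\qquad M=\sqrt{\log N},\qquad T=\frac1{2\Lambda}\log(nM^2),\qquad A(t)=e^{\Lambda(t-T)},
\]
and we call $T$ the onset time. We also fix a sequence $0\le s_N=o(\log\log N)$.

Constants $c,C$ depend on $F_0$ and $u$. We write $X\lesssim Y$ if $X\le M^{o(1)}Y$ with a deterministic $o(1)$ that is uniform in space and in $t\in[0,2T]$. Assumption~\ref{ass:regime} gives
\begin{equation}\label{eq:scales}
T\sim\frac{M^2}{2\Lambda},\qquad\eps\lesssim M^{-2},\qquad M/\eps=N^{o(1)},\qquad\log(M/\eps)+e^{C\eps T}+e^{Cs_N}\lesssim1 .
\end{equation}
An event holds \emph{with high probability} if its probability tends to one.

\subsection{Lagrangian formulation}
We use the variable $a=x/\eps$ on $\Omega_\eps=\R^2/\eps^{-1}\Z^2$ and identify functions and measures on $\Omega_\eps$ with periodic ones on $\R^2$. The supremum norm is denoted by $\|\cdot\|$. Let $a_j(t)=x_j(t)/\eps$ and $\nu=n^{-1}\sum_j\delta_{a_j(0)}-\dd a$.

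By the matching theorem of Leighton and Shor \cite{LS}, in the form given in \cite{GTS}, with high probability the uniform measure on the unit square can be mapped onto $N^{-1}\sum_j\delta_{X_j}$ without moving any point by more than $CN^{-1/2}(\log N)^{3/4}$. After rescaling, we obtain a Borel map $w_0\colon\Omega_\eps\to\R^2$ such that $\mathrm{id}+w_0$ sends a set of measure $1/n$ to each $a_j(0)$, and
\begin{equation}\label{eq:w0}
\|w_0\|\le Cn^{-1/2}M^{3/2}.
\end{equation}
If $a$ is sent to $a_j(0)$, we put $w(t,a)=w_0(a)+a_j(t)-a_j(0)$. Then \eqref{eq:particles} becomes, without any approximation,
\[
\partial_tw=\cN(w),\qquad\cN(w)(a)=\int_{\R^2}F\big(a-b+w(a)-w(b),\,\eps a+\eps w(a)\big)\dd b .
\]
As $F$ is odd, $\cN(0)=0$, and $\cN=\cL+\cQ$ with the linear part
\[
\cL w(a)=-\int_{\R^2}D_dF(a-b,\eps a)\,w(b)\dd b .
\]
We write $\cN_x=\cL_x+\cQ_x$ if the second argument of $F$ is frozen at $x$. For $w,w'$ in a bounded set, Taylor's formula and \eqref{eq:Fbound} give
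\begin{equation}\label{eq:Q}
\begin{aligned}
\|\cQ(w)-\cQ(w')\|&\le C(\|w\|+\|w'\|)\,\|w-w'\|,\\
|\cQ_x(w)(a)-\cQ_x(w')(a)|&\le C(\|w\|+\|w'\|)\sup_b\jb{b-a}^{-2}|w(b)-w'(b)|,\\
|\cQ(w)(a)-\cQ_{\eps a}(w)(a)|&\le C\eps\|w\|^2 .
\end{aligned}
\end{equation}
The last line uses $\nabla_x\cN_x(0)=0$.

Finally, let $Vg(a)=\int F(a-b,\eps a)g(b)\dd b$, and let $Lg=-\Div Vg$ be the linearised operator for densities. The transpose of $L$ is
\[
L'\psi(b)=\int_{\R^2}K_\eps(\zeta,\eps b+\eps\zeta)\,\psi(b+\zeta)\dd\zeta,\qquad K_\eps=-\Div_dF-\eps\Div_xF .
\]
An integration by parts, and the identity $V\nu(a)=\int[F(a-b-w_0(b),\eps a)-F(a-b,\eps a)]\dd b$, show that
\begin{equation}\label{eq:intertwine}
\cL V=VL,\qquad\|\cL w_0-V\nu\|\le C\|w_0\|^2 .
\end{equation}

\section{The linearised dynamics}\label{sec:linear}

The objective of this section is to express $\wl(t)=e^{t\cL}w_0$ through a Gaussian field. We begin with two growth bounds, solve the adjoint problem asymptotically, and then insert the random initial data.

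\subsection{Growth bounds}

\begin{lmm}\label{lem:growth}
For all $t\ge0$ and $x\in\Omega$,
\[
\|e^{tL'}\|_{L^2(\Omega_\eps)\to L^2(\Omega_\eps)}\le e^{(\Lambda+C\eps)t},\qquad
\|e^{t\cL}\|_{L^\infty\to L^\infty}+\|e^{t\cL_x}\|_{L^\infty\to L^\infty}\le Ce^{3\Lambda t/2}.
\]
\end{lmm}

\begin{proof}
Let $\vartheta(a)=(\eps/\pi)^{1/2}e^{-\eps|a|^2/2}$, and let $g$ be real and periodic. For each $\zeta\in\R^2$, Plancherel's theorem gives
\[
\iint_{\R^2\times\R^2}K_0(a-b,\eps\zeta)\,\vartheta(a-\zeta)\vartheta(b-\zeta)\,g(a)g(b)\dd a\dd b\le\Lambda\int_{\R^2}\vartheta(a-\zeta)^2g(a)^2\dd a .
\]
We integrate over $\zeta$ in one period cell and unfold. The right-hand side becomes $\Lambda\|g\|_{L^2(\Omega_\eps)}^2$. The left-hand side becomes the quadratic form on $L^2(\Omega_\eps)$ of the kernel
\[
e^{-\eps|a-b|^2/4}\int_{\R^2}K_0\Big(a-b,\eps\frac{a+b}2+\eps\zeta\Big)\vartheta(\zeta)^2\dd\zeta
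=K_\eps(a-b,\eps a)+O(\eps e^{-c|a-b|}).
\]
Here we used that $\vartheta^2$ is a centred probability density with variance $O(1/\eps)$. By Schur's test, $\jb{Lg,g}\le(\Lambda+C\eps)\|g\|_2^2$, which proves the first bound.

The symbol $m(k)=-i\hat F(k,x)\otimes k$ of $\cL_x$ satisfies $m^2=\sigma m$. Hence $e^{t\cL_x}-\mathrm{id}$ is the convolution with a kernel whose Fourier transform is $m\int_0^te^{t'\sigma}\dd t'$. The $L^1$ norm of this kernel is controlled by the $H^2$ norm of its transform, so that $\|e^{t\cL_x}\|\le C(1+t)^3e^{\Lambda t}$. Choose $t_0$ such that this bound is at most $\frac12e^{3\Lambda t_0/2}$ at $t=t_0$.

For $x=\eps a$ we have $|(\cL-\cL_x)w(b)|\le C\eps|b-a|\,\|w\|$, and $\cL_x$ is bounded for the norm $\sup_b\jb{b-a}^{-1}|w(b)|$. Duhamel's formula gives $|(e^{t_0\cL}-e^{t_0\cL_x})w(a)|\le C\eps\|w\|$. Therefore $\|e^{t_0\cL}\|\le e^{3\Lambda t_0/2}$ for small $\eps$, and we iterate.
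\end{proof}

\subsection{The adjoint problem}
Let $\Per$ denote summation over all translates by $\eps^{-1}\Z^2$. It commutes with $L'$, and the Cauchy--Schwarz inequality gives
\[
\|\Per g\|_{L^2(\Omega_\eps)}\le C\|g\|_\sharp,\qquad\|g\|_\sharp:=\|\jb{\eps d}^2g\|_{L^2(\R^2)} .
\]
The adjoint state $\psi_{t,a}=e^{tL'}\Per F(a-\cdot,\eps a)$ represents the linearised velocity:
\begin{equation}\label{eq:duality}
Ve^{tL}\nu(a)=\jb{\nu,\psi_{t,a}}.
\end{equation}
To describe it, we evaluate $k_*,J,D,\omega$ at $x\in\Omega$ and define
\begin{gather*}
\tau_t=\frac{\tanh(\eps\omega t)}{\eps\omega},\qquad
\varphi_x(d)=k_*\cdot d+\frac\eps2\,d\cdot Jd,\qquad
G_\tau(d)=\frac{e^{-d\cdot D^{-1}d/(4\tau)}}{4\pi\tau\sqrt{\det D}},\\
h_t(x,d)=\frac{e^{-i\eps\gamma(x)t}}{\cosh(\eps\omega t)}\,e^{-i\varphi_x(d)}\,G_{\tau_t}(d),\qquad H_a=\Per h_T(\eps a,\cdot-a).
\end{gather*}
Here and below, formulas are extended by continuity to $\omega=0$. The smooth real function $\gamma$ is defined in \eqref{eq:moments}; it will not affect the minutiae. Note that $t\lesssim\tau_t\le t$. In particular $\|H_a\|_2\lesssim M^{-1}$.

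\begin{prpstn}\label{prop:adjoint}
For $a\in\Omega_\eps$ and $|t-T|\le2(\log M)^2$,
\[
\big\|e^{-\Lambda t}\psi_{t,a}+2\Lambda\,k_*^\dagger(\eps a)\im H_a\big\|_{L^2(\Omega_\eps)}\lesssim M^{-2}.
\]
\end{prpstn}

\begin{proof}
We put $x=\eps a$ and work on $\R^2$ in the variable $d=b-a$. The initial datum is $\psi_0=-F(\cdot,x)$.

\emph{Step 1: frozen coefficients.} By reflection symmetry, $\int F(\zeta,x)\sin(k_*\cdot\zeta)\dd\zeta$ is parallel to $k_*$. Its scalar product with $k_*$ is $-\sigma(x,k_*)=-\Lambda$. With $\hat g(k)=\int g(\zeta)e^{-ik\cdot\zeta}\dd\zeta$, this gives
\[
c_*:=\hat\psi_0(k_*)=-i\Lambda k_*^\dagger .
\]
Let $\vartheta$ be a smooth even cut-off function which has small support and equals one near $0$. Define $P_\tau$ by
\[
\hat P_\tau(\kappa)=\vartheta(\kappa)\,e^{\tau(\sigma(x,k_*+\kappa)-\Lambda)}\,\hat\psi_0(k_*+\kappa).
\]
If $L'_x$ is the Fourier multiplier $\sigma(x,\cdot)$, then
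\[
e^{\tau(L_x'-\Lambda)}\psi_0=2\re(e^{ik_*\cdot d}P_\tau)+r_\tau .
\]
We have $\sigma\le\Lambda-c$ on the support of $\hat r_\tau$, and all derivatives of $\sigma$ are bounded. Hence $\|\jb d^mr_\tau\|_2\le C_me^{-c\tau}$ for all $m$, and
\begin{equation}\label{eq:rest}
\|(\partial_t+\Lambda-L')r_t\|_\sharp=\|(L'_x-L')r_t\|_\sharp\le C\eps e^{-ct}.
\end{equation}
Next, $\sigma(x,k_*+\kappa)=\Lambda-\kappa\cdot D\kappa+O(|\kappa|^3)$ and $\hat G_\tau=e^{-\tau\kappa\cdot D\kappa}$. Plancherel's theorem and the substitution $\kappa=\kappa'/\sqrt\tau$ give, for $m,j\ge0$ and $l\in\{0,1\}$,
\begin{align}
\|\jb d^m\nabla^j\partial_\tau^lP_\tau\|_\sharp&\le C\jb\tau^{(m-j-2l-1)/2},&&0\le\tau\le2T,\label{eq:P1}\\
\|\jb d^m\nabla^j\partial_\tau^l(P_\tau-c_*G_\tau)\|_\sharp&\le C\tau^{(m-j-2l-2)/2},&&1\le\tau\le2T.\label{eq:P2}
\end{align}
The weight in $\|\cdot\|_\sharp$ is harmless here because $\eps^2T\le1$.

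\emph{Step 2: expansion of the operator.} We have
\[
e^{-i\varphi_x(d)}L'(e^{i\varphi_x}P)(d)=\int\cK(\zeta,\eps d,\eps)\,P(d+\zeta)\dd\zeta,
\]
where
\[
\cK(\zeta,y,\eps)=K_\eps(\zeta,x+y+\eps\zeta)\exp\Big(i\big(k_*\cdot\zeta+\zeta\cdot J^sy+\tfrac\eps2\,\zeta\cdot J\zeta\big)\Big).
\]
By \eqref{eq:Fbound} and Taylor's formula in $(y,\eps)$, we have for all $y\in\R^2$
\[
\cK=\cK_0(\zeta)+\cK_1(\zeta,y)+\cK_2(\zeta,y)+\eps\cK_3(\zeta)+O\big((|y|^3+\eps|y|+\eps^2)e^{-c|\zeta|}\big),
\]
with $\cK_1$ linear and $\cK_2$ quadratic in $y$. The maximum of $\sigma(x+y,\cdot)$ equals $\Lambda$ for every $y$, and it is attained at $k_*+Jy+O(|y|^2)$. Therefore
\begin{align*}
\int\cK(\zeta,y,0)\,e^{i\kappa\cdot\zeta}\dd\zeta&=\sigma(x+y,k_*+J^sy+\kappa)\\
&=\Lambda-\big(\kappa-\tfrac12By^\perp\big)\cdot D\big(\kappa-\tfrac12By^\perp\big)+O(|y|^3+|\kappa|^3).
\end{align*}
We compare coefficients and use $y^\perp\cdot Dy^\perp=(\det D)\,y\cdot D^{-1}y$. This gives the first three identities in
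\begin{equation}\label{eq:moments}
\begin{gathered}
\int\cK_1\dd\zeta=0,\qquad\int\zeta\,\cK_1\dd\zeta=-iBDy^\perp,\\
\int\cK_2\dd\zeta=-\frac{\omega^2}4\,y\cdot D^{-1}y,\qquad\int\cK_3\dd\zeta=:i\gamma(x).
\end{gathered}
\end{equation}
The function $\gamma$ is real. Indeed, $\cK_3=\big(-\Div_xF+\zeta\cdot\nabla_xK_0+\frac i2(\zeta\cdot J\zeta)K_0\big)e^{ik_*\cdot\zeta}$, where the first two terms are real and odd in $\zeta$, and the third is imaginary and even.

We apply the expansion to $P=P_\tau$. The kernel $\cK_0$ contributes exactly $(\Lambda+\partial_\tau)P_\tau$. We expand $P_\tau(d+\zeta)$, with integral remainder, to first order against $\cK_1$ and to order zero against $\cK_2$ and $\cK_3$. This yields
\begin{equation}\label{eq:magnetic}
e^{-i\varphi_x}(L'-\Lambda)(e^{i\varphi_x}P_\tau)=\Big(\partial_\tau-i\eps B\,d^\perp\cdot D\nabla-\frac{\eps^2\omega^2}4\,d\cdot D^{-1}d+i\eps\gamma\Big)P_\tau+\mathcal R_\tau .
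\end{equation}
By \eqref{eq:P1} and $\eps\tau\lesssim1$, the remainder satisfies
\begin{align*}
\|\mathcal R_\tau\|_\sharp\le C\big(&\eps\|\jb d\nabla^2P_\tau\|_\sharp+\eps^2\|\jb d^2\nabla P_\tau\|_\sharp+\eps\|\nabla P_\tau\|_\sharp\\
&+\eps^3\|\jb d^3P_\tau\|_\sharp+\eps^2\|\jb dP_\tau\|_\sharp\big)\lesssim\eps\jb\tau^{-1}.
\end{align*}

\emph{Step 3: the approximate solution.} The Gaussian satisfies
\[
d^\perp\cdot D\nabla G_\tau=0,\qquad\tfrac14(d\cdot D^{-1}d)\,G_\tau=\tau^2\partial_\tau G_\tau+\tau G_\tau .
\]
Using \eqref{eq:P2} for $\tau\ge1$ and \eqref{eq:P1} for $\tau\le1$, we see that the right-hand side of \eqref{eq:magnetic} equals
\[
(1-\eps^2\omega^2\tau^2)\,\partial_\tau P_\tau+(i\eps\gamma-\eps^2\omega^2\tau)P_\tau
\]
up to an error of norm $\lesssim\eps\jb\tau^{-1}$. Now $\partial_t\tau_t=1-\eps^2\omega^2\tau_t^2$ and $\partial_t\log\cosh(\eps\omega t)=\eps^2\omega^2\tau_t$. Hence
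\[
\Psi_t=\frac{e^{i\eps\gamma t}}{\cosh(\eps\omega t)}\,e^{i\varphi_x}P_{\tau_t}
\qquad\text{satisfies}\qquad
\|(\partial_t+\Lambda-L')\Psi_t\|_\sharp\lesssim\eps\jb t^{-1}.
\]
Moreover $\|2\re\Psi_0+r_0-\psi_0\|_\sharp\le C\eps$. We periodise and use Duhamel's formula, Lemma~\ref{lem:growth} and \eqref{eq:rest}. For $t\le2T$ we obtain
\[
\|e^{-\Lambda t}\psi_{t,a}-\Per(2\re\Psi_t+r_t)\|_2\lesssim e^{C\eps T}\eps\log T\lesssim M^{-2}.
\]
If $|t-T|\le2(\log M)^2$, then $r_t$ is negligible and $\|\Psi_t-c_*\overline{h_t}\|_\sharp\lesssim M^{-2}$ by \eqref{eq:P2}. Differentiation in $t$ gives $\|h_t-h_T\|_\sharp\lesssim M^{-3}$. Finally, $2\re(c_*\overline{h_T})=-2\Lambda k_*^\dagger\im h_T$.
\end{proof}

\subsection{Gaussian approximation}
Let $\alpha_N(x)=\sqrt N\big(N^{-1}\#\{j:X_j\in[0,x_1]\times[0,x_2]\}-x_1x_2\big)$. By Tusn\'ady's theorem \cite{Tu}, see also \cite{CL}, the sample can be coupled with a Brownian sheet $\mathbb B$ on $[0,1]^2$ such that, with high probability,
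\begin{equation}\label{eq:tusnady}
\sup_x|\alpha_N(x)-\mathbb B(x)+x_1x_2\mathbb B(1,1)|\le CN^{-1/2}(\log N)^2 .
\end{equation}
We use this coupling throughout. The formula $\jb{\xi,\psi}=\eps^{-1}\int\psi(x/\eps)\,\mathbb B(\dd x)$ defines a real white noise $\xi$ on $\Omega_\eps$. Our central object is the smooth complex Gaussian field
\begin{equation}\label{eq:Z}
Z(a)=2M\jb{\xi,H_a}\quad(a\in\Omega_\eps),\qquad Z_N(x)=Z(x/\eps)\quad(x\in\Omega).
\end{equation}

\begin{lmm}\label{lem:max}
Let $\tilde\xi$ be $\xi$ or $\sqrt n\,\nu$. Let $g_a$, $a\in\Omega_\eps$, be functions on $\Omega_\eps$ that are $C^1$ in $a$ and satisfy $\|g_a\|+\|\nabla_ag_a\|\lesssim1$. Then
\[
\E\sup_a|\jb{\tilde\xi,g_a}|\lesssim\sup_a\|g_a\|_2+M^{-3}.
\]
\end{lmm}

\begin{proof}
Let $p\ge4$. By Bernstein's inequality, or by the Gaussian moment bound,
\[
(\E|\jb{\tilde\xi,g}|^p)^{1/p}\le Cp\,(\|g\|_2+n^{-1/2}\|g\|).
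\]
Morrey's inequality on squares of side $\delta\le1$ gives $\|Y\|\le C\delta^{-2/p}(\|Y\|_p+\delta\|\nabla Y\|_p)$ with an absolute constant. We apply this to $Y(a)=\jb{\tilde\xi,g_a}$ with $\delta=\eps M^{-3}$ and $p=4+\log(M/\eps)\lesssim1$. The claim follows since $|\Omega_\eps|=\eps^{-2}$, $(\delta\eps)^{-2/p}\le C$ and $\|\nabla_ag_a\|_2\lesssim\eps^{-1}$.
\end{proof}

\begin{prpstn}\label{prop:linear}
Let $t_1=T-(\log M)^2$ and $\Delta(t)=\|A(t)^{-1}\wl(t)+k_*^\dagger(\eps\,\cdot)\im Z\|$. With high probability, we have for all $a,d\in\R^2$
\begin{equation}\label{eq:modulation}
\|Z\|+\|\nabla Z\|\lesssim1,\qquad|Z(a+d)-e^{ik_*(\eps a)\cdot d}Z(a)|\lesssim M^{-1}\jb d^2,
\end{equation}
and
\begin{equation}\label{eq:Delta}
\Delta\lesssim M^3\ \text{ on }[0,t_1],\qquad\Delta\lesssim M^{-1}\ \text{ on }[t_1,T+s_N].
\end{equation}
\end{prpstn}

\begin{proof}
All $x$-derivatives of $\log\tau_T$, $\log\cosh(\eps\omega T)$ and $\eps\gamma T$ are $\lesssim1$. With $d=b-a$, differentiation therefore gives
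\[
\big|(\nabla_a-ik_*(\eps a))\,h_T(\eps a,b-a)\big|\lesssim\Big(\eps\jb d+\frac{|d|+\eps|d|^2}{\tau_T}\Big)|h_T(\eps a,d)| .
\]
Thus $\|(\nabla_a-ik_*(\eps a))H_a\|_2\lesssim M^{-2}$. Lemma~\ref{lem:max} and Markov's inequality, with the loss of a factor $\log M$, show that $\|Z\|\lesssim1$ and $\|\nabla Z-ik_*(\eps\,\cdot)Z\|\lesssim M^{-1}$ with high probability. Integration along a segment gives \eqref{eq:modulation}.

Let $\tilde Z(a)=2M\jb{\sqrt n\,\nu,H_a}=2M\eps^{-1}\int H_a(x/\eps)\,\alpha_N(\dd x)$. We integrate by parts in $x_1$ and $x_2$, and use \eqref{eq:tusnady}, \eqref{eq:scales} and $\|h_T\|_{L^1}\le1$. With high probability,
\begin{equation}\label{eq:ZZ}
\|\tilde Z-Z\|\le N^{-1/2+o(1)}+2M\eps|\mathbb B(1,1)|\lesssim M^{-1}.
\end{equation}

Next, let $\Theta(t)=\|A(t)^{-1}Ve^{tL}\nu+\Lambda k_*^\dagger(\eps\,\cdot)\im\tilde Z\|$. Since $e^{\Lambda T}=M\sqrt n$, identity \eqref{eq:duality} shows that
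\[
\Theta(t)=M\sup_a\big|\big\langle\sqrt n\,\nu,\ e^{-\Lambda t}\psi_{t,a}+2\Lambda k_*^\dagger(\eps a)\im H_a\big\rangle\big| .
\]
The operator $L'$ is bounded from $L^2$ to $L^\infty$. Together with Lemma~\ref{lem:growth} this gives $\|e^{t(L'-\Lambda)}g\|\lesssim\|g\|+\|g\|_2$, so Lemma~\ref{lem:max} applies. It yields $\E\Theta(t)\lesssim M$ for $t\le2T$. For $|t-T|\le2(\log M)^2$ it yields $\E\Theta(t)\lesssim M^{-1}$, by Proposition~\ref{prop:adjoint}. Hence, with high probability,
\[
\int_0^{2T}\Theta\dd t\lesssim M^3,\qquad\int_{|t-T|\le2(\log M)^2}\Theta\dd t\lesssim M^{-1}.
\]
By \eqref{eq:intertwine} and Lemma~\ref{lem:growth},
\[
\wl(t)=w_0+\int_0^tVe^{t'L}\nu\dd t'+O(e^{3\Lambda t/2}\|w_0\|^2).
\]
With \eqref{eq:w0} and \eqref{eq:ZZ}, we obtain for $t\le T+s_N$
\[
\Delta(t)\lesssim\int_0^te^{-\Lambda(t-t')}\Theta(t')\dd t'+M^{5/2}e^{-\Lambda t}+M^5n^{-1/4}+M^{-1}.
\]
This proves \eqref{eq:Delta}, because $e^{-\Lambda(\log M)^2}$ is smaller than any power of $1/M$.
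\end{proof}

\section{Formation of the ridge pattern}\label{sec:nonlinear}

We now include the nonlinearity. We first construct the solution that grows out of a single plane wave. Then we show that the particle system follows it locally, with amplitude and phase given by $Z$.

\subsection{The ridge profile}
Let $f(\alpha)=\int_\R e_1\cdot F_0(\alpha/k_0,y)\dd y$, and let $p(t,\cdot)$ be $2\pi$-periodic. The second component of $F_0$ is odd in $d_2$. By the substitution $d\mapsto\eta R_\theta^Td$, it follows that $w(t,a)=k_*^\dagger\,p(t,k_*\cdot a)$, with $k_*=k_*(x)$, solves $\partial_tw=\cN_x(w)$ if and only if
\begin{equation}\label{eq:1d}
\partial_tp(t,\alpha)=v\big(t,\alpha+p(t,\alpha)\big),\qquad v(t,\beta)=\int_\R f\big(\beta-\alpha'-p(t,\alpha')\big)\dd\alpha' .
\end{equation}
This equation does not depend on $x$. Its linearisation at $p=0$ multiplies $e^{im\alpha}$ by $\sigma_0(mk_0e_1)$. Its right-hand side is globally Lipschitz on $C(\R/2\pi\Z)$, because the $2\pi$-periodisation $\bar f$ of $f$ is Lipschitz.

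\begin{lmm}\label{lem:profile}
There is a function $\Pi\colon\C\to[-\pi,\pi]$, depending only on $F_0$, with the following properties.
\begin{enumerate}
\item[(i)] For each $z\in\C$, the function $p(t,\alpha)=\Pi(ze^{\Lambda t+i\alpha})$ is the unique solution of \eqref{eq:1d} with $p=-\im(ze^{\Lambda t+i\alpha})+O(e^{2\Lambda t})$ as $t\to-\infty$.
\item[(ii)] The function $Q(z)=\Pi(z)+\im z$ satisfies $Q(0)=0$ and $|Q(z)-Q(z')|\le Cr(1+r)^C|z-z'|$, where $r=|z|+|z'|$.
\item[(iii)] For $k\ne0$, let $\rho_{z,k}$ be the image of the Lebesgue measure on $\R^2$ under $d\mapsto d+k^\dagger\Pi(ze^{ik\cdot d})$. The map $z\mapsto\rho_{z,k}$ is injective, and $\rho_{0,k}$ is the Lebesgue measure. For $z\neq0$, the translations preserving $\rho_{z,k}$ are exactly those by vectors $d$ with $k\cdot d\in2\pi\Z$.
\end{enumerate}
\end{lmm}

\begin{proof}
We regard $\cL_x$ and $\cQ_x$ as acting on $p$ and write $p=-\im(ze^{\Lambda t+i\alpha})+\tilde p$. By Lemma~\ref{lem:growth}, and since $3/2<2$, a solution with the required behaviour is the same as a solution of
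\[
\tilde p(t)=\int_{-\infty}^te^{(t-t')\cL_x}\cQ_x(p(t'))\dd t',\qquad|\tilde p|_\circ:=\sup_{t\le0}e^{-2\Lambda t}\|\tilde p(t)\|<\infty .
\]
Let $r_0$ be small and $|z|\le r_0$. By \eqref{eq:Q}, the right-hand side is a contraction of the ball $|\tilde p|_\circ\le r_0$. The fixed points satisfy $\tilde p_0=0$ and $|\tilde p_z-\tilde p_{z'}|_\circ\le Cr|z-z'|$. A shift in time gives existence and uniqueness for all $z$. We set $\Pi(z)=p_z(0,0)$. Then (i) follows from uniqueness and from the invariance of \eqref{eq:1d} under shifts of $t$ and $\alpha$. For $r\le r_0$, (ii) has just been shown. For $r>r_0$ it follows by applying the Lipschitz flow for a time $\Lambda^{-1}\log(r/r_0)$.

For $z=1$, uniqueness shows that $p$ is odd in $\alpha$. Hence $p(t,\cdot)$ and $v(t,\cdot)$ vanish on $\pi\Z$. For $\alpha\in(0,\pi)$, the trajectory $\alpha+p(t,\alpha)$ of $v$ tends to $\alpha$ as $t\to-\infty$, so it stays in $(0,\pi)$. This proves $|\Pi|\le\pi$.

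Let $\bar\rho_z$ be the law of $\alpha+\Pi(ze^{i\alpha})$ for uniform $\alpha\in\R/2\pi\Z$. It is determined by $\rho_{z,k}$. The curve $t\mapsto\bar\rho_{ze^{\Lambda t}}$ solves the aggregation equation on the circle with the Lipschitz kernel $2\pi\bar f$. Measure solutions of this equation are unique forwards and backwards in time \cite{Go}. So $\bar\rho_z=\bar\rho_{z'}$ implies $\bar\rho_{\delta z}=\bar\rho_{\delta z'}$ for all $\delta>0$. Since $\int e^{-i\alpha}\dd\bar\rho_{\delta z}=\delta z/2+O(\delta^2)$, we get $z=z'$. The last assertion follows because the translate of $\rho_{z,k}$ by $-d$ is $\rho_{ze^{ik\cdot d},k}$.
\end{proof}

\subsection{Convergence of the particle system}
To observe the particles near $x$ on the scale of the ridges, we use
\[
\mu_{t,x}=\frac1n\sum_{j=1}^N\sum_{m\in\Z^2}\delta_{(x_j(t)+m-x)/\eps},\qquad
\|\mu\|_*=\sup\Big\{\int g\dd\mu:\ |g(d)|+|\nabla g(d)|\le e^{-|d|}\Big\}.
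\]
The norm $\|\cdot\|_*$ is a localised Kantorovich--Rubinstein norm.

\begin{thrm}\label{thm:pattern}
Let Assumptions~\ref{ass:force} and~\ref{ass:regime} hold, let $u$ be a smooth control, and let $0\le s_N=o(\log\log N)$ and $\delta>0$. Let $Z_N$ be the Gaussian field \eqref{eq:Z}. With high probability, the solution of \eqref{eq:particles} satisfies
\begin{align*}
\big|x_j(t)-X_j-\eps\,k_*^\dagger(X_j)\,\Pi\big(e^{\Lambda(t-T)}Z_N(X_j)\big)\big|&\le\eps\,(\log N)^{-1/2+\delta},\\
\big\|\mu_{t,x}-\rho_{e^{\Lambda(t-T)}Z_N(x),\,k_*(x)}\big\|_*&\le(\log N)^{-1/2+\delta}
\end{align*}
simultaneously for all $j\le N$, $x\in\Omega$ and $t\in[0,T+s_N]$.
\end{thrm}

\begin{proof}
We work on the event where \eqref{eq:w0}, \eqref{eq:modulation} and \eqref{eq:Delta} hold. On $[0,T+s_N]$ we have $A\lesssim1$ and $A\Delta\lesssim M^{-1}$. Define
\[
U(t,a)=k_*^\dagger(\eps a)\,Q(A(t)Z(a)),\qquad W=\wl+U .
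\]
Then $\|W-k_*^\dagger\Pi(AZ)\|=A\Delta$. Since $|\Pi(z)|\le C\min(1,|z|)$, we have
\[
\|W\|\le C\lambda,\qquad\lambda(t):=\min\big(1,\,A(t)(1+\|Z\|+\Delta(t))\big).
\]

We first estimate the residual of $W$. Fix $a$, put $x=\eps a$, and let
\[
W_a(t,b)=k_*^\dagger(x)\,\Pi\big(A(t)Z(a)e^{ik_*(x)\cdot(b-a)}\big).
\]
Let $U_a$ be the same expression with $Q$ in place of $\Pi$. The function $W_a$ solves the frozen equation, and $W_a-U_a$ solves its linearisation. Hence $\partial_tU_a=\cL_xU_a+\cQ_x(W_a)$. We also have $U_a(t,a)=U(t,a)$ and $\cL U(a)=\cL_xU(a)$. Therefore
\[
(\partial_tW-\cN(W))(a)=\cL_x(U_a-U)(a)+\cQ_x(W_a)(a)-\cQ(W)(a).
\]
By \eqref{eq:modulation} and Lemma~\ref{lem:profile}(ii),
\begin{equation}\label{eq:Wa}
|U_a-U|(b)\lesssim A^2M^{-1}\jb{b-a}^2,\qquad|W_a-W|(b)\lesssim A(M^{-1}+\Delta)\jb{b-a}^2 .
\end{equation}
Now \eqref{eq:Q} gives
\[
\|\partial_tW-\cN(W)\|\lesssim A^2(M^{-1}+\Delta)(1+\Delta).
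\]

Let $\mathcal E(t)=A(t)^{-3/2}\|w(t)-W(t)\|$. As $w(0)-W(0)=-U(0)$, we have $\mathcal E(0)\lesssim A(0)^{1/2}\le M^{-1}$. As long as $\|w-W\|\le\min(1,A)$, Duhamel's formula, Lemma~\ref{lem:growth} and \eqref{eq:Q} give
\[
\mathcal E(t)\le C\mathcal E(0)+C\int_0^t\lambda\,\mathcal E\dd t'+C\int_0^tA^{-3/2}\|\partial_tW-\cN(W)\|\dd t' .
\]
We split the integrals at $t_1$ and use \eqref{eq:Delta}. The last integral is
\[
\lesssim M^6e^{-\Lambda(\log M)^2/2}+M^{-1}\lesssim M^{-1},
\]
and
\[
\int_0^{T+s_N}\lambda\dd t\le C\big(1+\log(2+\|Z\|)+s_N\big)=o(\log M).
\]
Gronwall's lemma yields $\|w-W\|\lesssim A^{3/2}M^{-1}$. For large $N$ this bound is smaller than $\frac12\min(1,A)$, so by continuity it holds on all of $[0,T+s_N]$. Consequently
\begin{equation}\label{eq:final}
\|w(t)-k_*^\dagger(\eps\,\cdot)\,\Pi(A(t)Z)\|\lesssim M^{-1}.
\end{equation}

For the first assertion, we evaluate \eqref{eq:final} at a point $a$ that is sent to $a_j(0)$. This point lies within $\|w_0\|$ of $a_j(0)$, and $k_*^\dagger\Pi(AZ)$ has a Lipschitz constant $\lesssim1$. For the second assertion, let $a=x/\eps$. The two measures are the images of the Lebesgue measure under $d\mapsto d+w(t,a+d)$ and $d\mapsto d+W_a(t,a+d)$. Both displacements are bounded, and by \eqref{eq:Wa} they differ by $\lesssim M^{-1}\jb d^2$.
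\end{proof}

\begin{rmrk}\label{rem:minutiae}
By Lemma~\ref{lem:profile}(iii), the limit pattern at $x$ consists of ridges with tangent $s=(-\sin\theta,\cos\theta)$ and frequency $\Phi=k_0\eta/(2\pi\eps)$. Their shape is determined by $|Z_N(x)|$ and their position by $\arg Z_N(x)$. Conversely, the particles determine the amplitude $A(t)Z_N(x)$ up to $o(1)$ wherever it is bounded. The ridges disappear exactly at the zeros of $Z_N$. Along a small loop around a nondegenerate zero the phase changes by $\pm2\pi$, so the numbers of ridges entering and leaving the loop differ by one. As in \cite{LF}, we call these dislocations \emph{minutiae}, without distinguishing endings from bifurcations.
\end{rmrk}

\section{The law of the minutiae}\label{sec:minutiae}

In this section we study the sets
\[
\cM_N^\pm=\{x\in\Omega:\ Z_N(x)=0,\ \pm\det\nabla Z_N(x)>0\}
\]
of minutiae of either sign, where $\C$ is identified with $\R^2$. Afterwards we show, for a class of forces, that the particles concentrate on curves which end at these points.

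\subsection{Local limit and intensity}
Let $g_{jl}$ be independent standard complex Gaussian variables. For $q\in[-1,1]$ and $y\in\C$ we define
\[
\cG_q(y)=e^{-|y|^2/2}\sum_{j,l\ge0}g_{jl}\Big(\frac{1+q}2\Big)^{j/2}\Big(\frac{1-q}2\Big)^{l/2}\frac{y^j\,\bar y^{\,l}}{\sqrt{j!\,l!}} .
\]
This is the centred Gaussian field with
\begin{equation}\label{eq:covG}
\E\,\cG_q(y)\overline{\cG_q(y')}=e^{-|y-y'|^2/2-iq\,y\wedge y'},\qquad\E\,\cG_q(y)\cG_q(y')=0 .
\end{equation}
The field $\cG_0$ is stationary, and $e^{|y|^2/2}\cG_1$ is the Gaussian entire function. For every $q$, the field $e^{-iq\,y\wedge y_0}\cG_q(y-y_0)$ has the same law as $\cG_q$, so the signed zeros are stationary.

For $x\in\Omega$ we set
\[
q_N(x)=\tanh(2\eps\omega T),\qquad S(x)=(2\tau_{2T}D)^{1/2},\qquad
\varsigma(x)^2=\frac{M^2\eps\omega}{\pi\sqrt{\det D}\,\sinh(2\eps\omega T)},
\]
and we rescale the field by
\[
Z_{N,x}(y)=\varsigma(x)^{-1}e^{-i\varphi_x(S(x)y)}\,Z_N\big(x+\eps S(x)y\big).
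\]
Note that $ce^{-C\eps T}\le\varsigma\le C$. Finally, let
\[
\Ig=\frac B{2\pi\eps}=-\Div(\Phi s),\qquad I_0=\frac{\eta^2}{8\pi\eps^2T\sqrt{\det D_0}},\qquad
I^\pm=\frac{\pm\Ig}{1-e^{\mp2\Ig/I_0}} .
\]
Then $I^+-I^-=\Ig$, and $I=I^++I^-$ is the intensity \eqref{eq:intro}.

\begin{thrm}\label{thm:minutiae}
Let Assumptions~\ref{ass:force} and~\ref{ass:regime} hold and let $u$ be a smooth control. For large $N$, all zeros of $Z_N$ are almost surely nondegenerate, and the following statements hold.
\begin{enumerate}
\item[(i)] Let $x^{(N)}\in\Omega$ satisfy $q_N(x^{(N)})\to q$. Then $Z_{N,x^{(N)}}\to\cG_q$ in law in $C^\infty(\R^2)$. The point processes $(\eps S(x^{(N)}))^{-1}(\cM_N^\pm-x^{(N)})$ converge jointly in law to the positive and the negative zeros of $\cG_q$.
\item[(ii)] The intensity of $\cM_N^\pm$ at $x$ is $I^\pm(x)+o(I(x))$, uniformly in $x\in\Omega$.
\item[(iii)] For every $g\in C(\Omega)$,
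\[
\E\,\Big|\sum_{x\in\cM_N^\pm}g(x)-\int_\Omega g\,I^\pm\dd x\Big|=o\Big(\int_\Omega I\dd x\Big).
\]
\end{enumerate}
In particular, if $\eps\log N\to\infty$ and $B(x)\ne0$, then the rescaled minutiae near $x$ converge to the zeros of the Gaussian entire function, and in the limit they all have the sign of $B(x)$.
\end{thrm}

\begin{proof}
(i) Fix $x$, and write $\tau=\tau_T(x)$ and $p=S(x)y$. We have $\tau\le\tau_{2T}\le2\tau$, so $|p|\le C\sqrt\tau$ for bounded $y$. Since $\|G_\tau\|_2^2=(8\pi\tau\sqrt{\det D})^{-1}$, we also have $\varsigma=2M\|G_\tau\|_2/\cosh(\eps\omega T)$. The variable $Z_{N,x}(y)$ is the pairing of the translated white noise with the periodisation of
\[
b\mapsto2M\varsigma^{-1}e^{-i\varphi_x(p)}\,h_T(x+\eps p,b-p).
\]
Taylor's formula and $Jp=J^sp+\frac12Bp^\perp$ give
\[
\varphi_{x+\eps p}(b-p)=\varphi_x(b)-\varphi_x(p)+\tfrac12\eps B\,p\wedge b+O\big(\eps^2(|p|+|b|)^3\big),
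\]
and $\eps^2\tau^{3/2}\to0$. The other parameters of $h_T$, namely $D$, $\log\tau_T$, $\log\cosh(\eps\omega T)$ and $\eps\gamma T$, have $x$-derivatives $\lesssim1$, while $\eps|S|\lesssim M^{-1}$. Up to a constant factor of modulus one, the function above is therefore equal to
\[
\kappa_y(b)=\|G_\tau\|_2^{-1}\,e^{-i\varphi_x(b)}\,e^{-i\eps B\,p\wedge b/2}\,G_\tau(b-p)
\]
plus an error. For every $m$, this error and all its $y$-derivatives tend to zero in the norm $\|\jb{b/\sqrt\tau}^m\,\cdot\,\|_{L^2(\R^2)}$, uniformly in $x$ and locally uniformly in $y$. As $\eps\sqrt\tau\to0$, periodisation changes the scalar products of these functions by $o(1)$.

Let $p'=S(x)y'$ and $\ell^2=(p-p')\cdot D^{-1}(p-p')$. Then
\[
G_\tau(b-p)\,G_\tau(b-p')=e^{-\ell^2/(8\tau)}\,G_\tau\Big(b-\frac{p+p'}2\Big)^2,
\]
and $G_\tau^2/\|G_\tau\|_2^2$ is the Gaussian density with covariance $\tau D$. Hence
\[
\int\kappa_y\overline{\kappa_{y'}}\dd b=\exp\Big(-\frac{\ell^2}8\Big(\frac1\tau+\eps^2\omega^2\tau\Big)-\frac{i\eps B}2\,p\wedge p'\Big).
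\]
This is the covariance \eqref{eq:covG} with $q=q_N(x)$, because
\begin{equation}\label{eq:identities}
\frac1\tau+\eps^2\omega^2\tau=\frac2{\tau_{2T}},\qquad\ell^2=2\tau_{2T}|y-y'|^2,\qquad\tfrac12\eps B\det S=q_N(x).
\end{equation}
The integral $\int\kappa_y\kappa_{y'}\dd b$ contains the factor $e^{-2ik_*\cdot b}$. One integration by parts shows that it is $O(\tau^{-1/2}+\eps\tau^{1/2})=o(1)$, and the same holds for its derivatives in $y,y'$.

Thus the covariances of $Z_{N,x}$ and $\cG_{q_N(x)}$ differ by $o(1)$, together with all derivatives and uniformly in $x$. This gives the convergence of the finite-dimensional distributions and, by Sobolev embedding, tightness in $C^\infty$.

We use the following facts \cite[Proposition~6.5, Theorems~6.2 and~6.4]{AW}. Let $Y\colon\R^2\to\R^2$ be a smooth Gaussian field whose values have nondegenerate laws. Then $Y$ almost surely has only nondegenerate zeros. The intensity of its zeros of sign $\pm$ at $y$ is the density of $Y(y)$ at $0$, multiplied by $\E[(\det\nabla Y(y))_\pm\mid Y(y)=0]$. These facts apply to $\cG_q$ and, for large $N$, to $Z_N$. At a field with nondegenerate zeros, the signed zero sets depend continuously on the field, from $C^1_{\mathrm{loc}}$ to the vague topology. This proves (i).

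(ii) The expression for the intensity is continuous in the covariance of $(Y(y),\nabla Y(y))$, as long as $Y(y)$ is nondegenerate. It therefore suffices to evaluate it for $\cG_q$ at $y=0$; compare \cite{HKR}. The density of $g_{00}$ at $0$ is $1/\pi$, and the Jacobian is $\frac{1+q}2|g_{10}|^2-\frac{1-q}2|g_{01}|^2$. As $|g_{10}|^2$ and $|g_{01}|^2$ are independent exponential variables, the intensities are $(1\pm q)^2/(4\pi)$. Hence $\cM_N^\pm$ has the intensity
\[
\frac{(1\pm q_N)^2+o(1)}{4\pi}\,\iota,\qquad\iota(x):=\frac1{\eps^2\det S(x)} .
\]
By \eqref{eq:identities} we have $\Ig=q_N\iota/\pi$, and by definition $q_N=\tanh(\Ig/(2I_0))$. It follows that $(1\pm q_N)^2\iota/(4\pi)=I^\pm$. In particular $\iota\asymp I$.

(iii) Let $\vartheta\in C_c(\R^2)$ be nonnegative with integral one, and put
\[
Y_x=\sum_{x'\in\cM_N^\pm}\vartheta\big((\eps S(x))^{-1}(x'-x)\big).
\]
For $|x'-x|\le C\eps M$ we have $S(x')S(x)^{-1}=\mathrm{id}+o(1)$ and $q_N(x')=q_N(x)+o(1)$. Therefore
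\[
\int_\Omega g(x)Y_x\,\iota(x)\dd x=\sum_{x'\in\cM_N^\pm}\big(g(x')+o(1)\big),\qquad\E Y_x=\frac{I^\pm(x)}{\iota(x)}+o(1),
\]
with deterministic and uniform errors. In view of (ii), it remains to show that
\[
\E\Big|\int_\Omega g\,(Y_x-\E Y_x)\,\iota\dd x\Big|=o\Big(\int_\Omega\iota\dd x\Big).
\]
Along any sequence of points for which $q_N$ converges, the nonnegative variables $Y_x$ converge in law by (i), and their means converge to the mean of the limit. Hence
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\sup_x\E(Y_x-K)_+=0,
\]
and we may replace $Y_x$ by $\min(Y_x,K)$.

If $\operatorname{dist}(x,x')\ge\eps M^{3/2}$, the covariances between $Z_{N,x}$ and $Z_{N,x'}$ tend to zero, since the functions $\kappa_y$ have width $\sqrt\tau\le CM$. Along subsequences the two fields thus have independent limits. So the covariance of the truncated variables is $o(1)$, uniformly over such pairs. As $\max\iota\lesssim\min\iota$, the remaining pairs have relative weight $\lesssim\eps^2M^3\lesssim M^{-1}$ for the measure $\iota(x)\iota(x')\dd x\dd x'$. The variance of the truncated integral is therefore $o((\int\iota)^2)$, which proves (iii).

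For the final assertion, note that $q_N(x)\to\operatorname{sign}B(x)$, and that $\cG_{-1}$ has the law of $\overline{\cG_1}$.
\end{proof}

\subsection{Concentration on ridge lines}
Let $\Gamma_N=\{x\in\Omega:Z_N(x)\in(0,\infty)\}$. By the inverse function theorem, exactly one arc of $\Gamma_N$ ends at each minutia. The following result needs the additional condition
\begin{equation}\label{eq:dominance}
\sum_{m\ge2}m^2|\sigma_0(mk_0e_1)|<\Lambda .
\end{equation}
For example, $f_R=c_Re^{-r^2/2}$ and $f_A=-c_Ae^{-r^2/2}$ with $c_A>c_R>0$ satisfy Assumption~\ref{ass:force} and \eqref{eq:dominance}, since $k_0^2=2$ and $\sum_{m\ge2}m^4e^{1-m^2}<0.83$. We do not claim \eqref{eq:dominance} for the coefficients of Lemma~\ref{lem:KC}, and it is used nowhere else.

\begin{prpstn}
In the setting of Theorem~\ref{thm:pattern}, assume \eqref{eq:dominance} and $s_N/(1+\eps\log N)\to\infty$. Then, for every $\delta>0$, the fraction of particles with $\operatorname{dist}(x_j(T+s_N),\Gamma_N)>\delta\eps$ tends to zero in probability.
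\end{prpstn}

\begin{proof}
The function $\mathsf k(\alpha)=-\bar f'(\alpha)=\pi^{-1}\sum_{m\ge1}\sigma_0(mk_0e_1)\cos m\alpha$ is of class $C^2$. It decreases on $[0,\pi]$, by \eqref{eq:dominance} and $|\sin m\alpha|\le m\sin\alpha$. Consider the solution of Lemma~\ref{lem:profile} with $z=1$, and let $\beta_t(\alpha)=\alpha+p(t,\alpha)$. By oddness,
\[
\partial_tv(t,\beta)=\int_0^\pi\big[\mathsf k(\beta-\beta_t(\alpha))-\mathsf k(\beta+\beta_t(\alpha))\big]\,v(t,\beta_t(\alpha))\dd\alpha,
\]
and the bracket is nonnegative for $\beta\in[0,\pi]$. As $t\to-\infty$ we have $e^{-\Lambda t}v(t,\cdot)\to-\Lambda\sin$ in $C^1$, and $v$ vanishes at $0$ and $\pi$. So $v(t_0,\cdot)<0$ on $(0,\pi)$ for some $t_0$. The linear equation above preserves this sign, and hence $v(t,\cdot)\le v(t_0,\cdot)$ on $[0,\pi]$ for $t\ge t_0$. Therefore
\[
\Pi(re^{i\alpha})\to-\alpha\quad\text{as }r\to\infty,\quad\text{locally uniformly for }|\alpha|<\pi .
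\]

Fix $\delta'>0$ and consider those $a\in\Omega_\eps$ for which $|Z(a)|\ge\delta'\varsigma(\eps a)$ and $|\arg Z(a)|\le\pi-\delta'$. By Theorem~\ref{thm:minutiae}(i), the expected fraction of the other points is $O(\delta')+o(1)$. Since $e^{\Lambda s_N}\min\varsigma\to\infty$, estimate \eqref{eq:final} shows that the particle assigned to such a point $a$ is located at $a-k_*^\dagger\arg Z(a)+o(1)$ at time $T+s_N$. By \eqref{eq:modulation} and $1/\varsigma\lesssim1$, we have $Z(a+\alpha k_*^\dagger)=Z(a)(e^{i\alpha}+o(1))$ for $|\alpha|\le4$. By the intermediate value theorem, this is a positive real number for some $\alpha=-\arg Z(a)+o(1)$. Each particle is assigned to a set of the same measure, so the claim follows as $\delta'\to0$.
\end{proof}

\section{Consequences for the control problem}\label{sec:control}

For uniform initial data, the Wasserstein term of the mean-field cost functional in \cite{BKT} does not depend on the control. We now show that the particle system nevertheless allows both the design of features and the identification of the control.

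\begin{crllr}
Let Assumptions~\ref{ass:force} and~\ref{ass:regime} hold with $\eps\log N\to\infty$. For every $m\in C^\infty(\Omega)$ with mean zero there is a smooth control, independent of $N$, such that
\[
\eps\sum_{x\in\cM_N^\pm}\delta_x\to m_\pm\dd x\qquad\text{weakly in probability,}
\]
where $m_\pm$ are the positive and negative parts of $m$.
\end{crllr}

\begin{proof}
Let $\phi$ solve $\Div\nabla\phi=2\pi m$, and put $k_*=(\nabla\phi)^\perp+Ke_1$ with $K>\|\nabla\phi\|$. The first component of $k_*$ is positive. So $\theta=\arg k_*$ and $\eta=|k_*|/k_0$ define a smooth control, and $\eps\Ig=m$. We have $|I^\pm-(\Ig)_\pm|\le I_0/2$ and $\eps I_0\to0$. The claim follows from Theorem~\ref{thm:minutiae}(iii).
\end{proof}

For the identification, we minimise a transport distance on the scale of the ridges and treat amplitude and phase as free parameters. The initial positions are not used.

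\begin{crllr}
Let Assumptions~\ref{ass:force} and~\ref{ass:regime} hold with $\eps\log N$ bounded. Let $u$ be a smooth control with $\eta_{\min}\le\eta\le\eta_{\max}<2\eta_{\min}$. Fix $t\in\R$ and $x\in\Omega$, and let the random pair $(\hat z,\hat k)$ minimise
\[
\|\mu_{T+t,x}-\rho_{z,k}\|_*\qquad\text{over }z\in\C,\quad k_0\eta_{\min}\le|k|\le k_0\eta_{\max},
\]
up to an error $1/N$. Then $\min_\pm|\hat k\pm k_*(x)|\to0$ in probability. Hence $\eta(x)$, and $\theta(x)$ modulo $\pi$, are estimated consistently from one snapshot.
\end{crllr}

\begin{proof}
Here $\varsigma\asymp1$. By Theorem~\ref{thm:minutiae}(i), the variables $z_N=e^{\Lambda t}Z_N(x)$ are tight in $\C\setminus\{0\}$. By Theorem~\ref{thm:pattern}, $\|\rho_{\hat z,\hat k}-\rho_{z_N,k_*}\|_*\to0$ in probability. By compactness, it suffices to consider deterministic sequences with $z_j\to z\ne0$, $k_j\to k$ and $\|\rho_{z_j',k_j}-\rho_{z_j,k_*}\|_*\to0$, where the $z_j'$ are arbitrary, and to show that $k=\pm k_*$.

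In this situation $\rho_{z_j',k_j}\to\rho_{z,k_*}$ vaguely. Every $d$ with $k\cdot d\in2\pi\Z$ is a limit of periods of $\rho_{z_j',k_j}$, so it is a period of $\rho_{z,k_*}$. Lemma~\ref{lem:profile}(iii) gives $k_*\in\Z k$. Since $0<|k_*|<2|k|$, we conclude that $k=\pm k_*$.
\end{proof}

The condition on $\eta$ holds for the admissible interval $[0.9,1.1]$ used in \cite{BKT}.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{ass:force} and~\ref{ass:regime}, we followed the particle system \eqref{eq:particles} from independent uniform positions through the nonlinear formation of ridges. The smooth control determines the direction and the spacing of the ridges, and it enters the rescaled local law of the minutiae through the single parameter $q_N=\tanh(\Ig/(2I_0))$. Necessary and random minutiae appear as two parts of one Gaussian zero set. It remains open to treat cores and deltas, growth rates that vary in space, particle numbers that are polynomial in $1/\eps$, and the motion of the minutiae on longer time scales.

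\end{document}
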